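\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\Em}{\mathfrak{E}_n^{\mathrm{mon}}}
\newcommand{\Ep}{\mathfrak{E}_n^{\mathrm{pos}}}
\newcommand{\PK}{\mathfrak{PK}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\title{The Korovkin Barrier and the Optimal Order of Max-Min Exponential Neural Network Operators in Orlicz Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a nonlinear order-preserving network with $n$ coefficients approximates better than a positive linear operator. The networks may have any depth and any kernels, and they include the max-min and max-product operators. We first prove that Korovkin's barrier does not depend on linearity: in $d$ variables no such network improves on the order $n^{-2/d}$, even in $L^1$. For signals with values in $[0,1]$ and smoothness $s<2$ we find the optimal order in every Mellin Orlicz space, and a linear operator attains it. For unbounded signals we construct a Kantorovich-type max-min operator that beats all positive linear operators and is optimal up to a logarithm. In Orlicz spaces close to the Sobolev exponent, its error decays like a power of $n$, while that of every positive linear operator decays at best like a power of $\log n$.
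\end{abstract}

\section{Introduction}

Exponential sampling recovers a signal from data at the nodes $e^{k/n}$. Butzer and Jansche \cite{BJ} based its theory on the Mellin transform, and Bajpeyi and Kumar \cite{BK} combined it with neural network (NN) operators. A separate line of work replaces sums and products by maxima and minima \cite{BNDD,BCG}. Aslan, De Marchi and Erb \cite{ADE} studied Kantorovich max-min NN operators in $L^p$, and Yadav, Singh and Dai \cite{YSD} treated max-min NN operators in several variables. Pradhan and Soren \cite{PS} joined the two lines in the operator
\begin{equation}\label{MK}
\mathfrak{MK}^{(m)}_n(\mathscr F;z)=\bigvee_{k}\left[n\int_{k/n}^{(k+1)/n}\mathscr F(e^u)\,du\ \wedge\ \frac{\Psi_\delta(e^{-k}z^n)}{\bigvee_j\Psi_\delta(e^{-j}z^n)}\right],
\end{equation}
where $\Psi_\delta$ is a kernel built from a sigmoidal function and $k,j$ run over $O(n)$ indices. They obtained the rate $n^{-\tau/(1+\tau)}$ for log-H\"older functions of order $\tau$ and studied convergence in Orlicz spaces. Since \eqref{MK} never exceeds $1$, it cannot approximate the unbounded members of these spaces.

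A main motive for such constructions is the hope of a better order than positive linear operators allow. The linear obstruction is classical. Korovkin \cite{Kor} showed that positive polynomial operators of degree $n$ cannot approximate all of $1,x,x^2$ with error $o(n^{-2})$. This was extended to operators of rank $n$ by Videnskii \cite{Vid} (see also \cite{VG}), and to $L^p$ by Sidorov \cite{Sid}. In the nonlinear case there are Korovkin-type convergence theorems \cite{GN} and saturation theorems for particular families \cite{CV,BV}. These leave open whether another kernel, another algebraic operation or a deeper network could do better.

We answer this question for all order-preserving networks at once. Consider signals of $d$ variables with $s$ derivatives in $L^p$, and networks that store $n$ coefficients.
\begin{enumerate}
\item \emph{The barrier $n^{-2/d}$ holds without linearity} (Theorem \ref{T1}). It holds in $L^1$, for almost every quadratic perturbation of a given signal.
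\item \emph{For signals with values in $[0,1]$, nonlinearity gains nothing} (Theorem \ref{T2}). We find the optimal exponent in every $L^q$ and, for $s<2$, the exact order in every Orlicz norm.
\item \emph{For unbounded signals, max-min networks do gain} (Theorems \ref{T3}--\ref{T5}). In $L^q$ they gain a power of $n$ if and only if
\[sp<d,\qquad p<q,\qquad 0<s-d/p+d/q<2.\]
If also $s<2$, the optimal order improves from $n^{-(s/d-1/p+1/q)}$ to $n^{-sp/(dq)}$, up to a logarithm. In suitable Orlicz spaces it improves from logarithmic to polynomial.
\end{enumerate}

Our notion of optimal error follows the manifold widths of DeVore, Howard and Micchelli \cite{DHM}, with continuity replaced by monotonicity. The lower bounds start from the standard example of Dushnik and Miller \cite{DM} in the dimension theory of ordered sets. The random sets in Lemma \ref{Lbump} resemble those used by Razborov \cite{Raz} for set disjointness. The construction combines Maz'ya's dyadic truncation \cite{Maz} with the pooling designs of group testing \cite{KS,INR}, decoded by a minimum as in \cite{CM}.

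Section 2 collects definitions and auxiliary lemmas. Section 3 contains the results for arbitrary monotone operators. In Section 4 we define the new operator, estimate its error and compare it with linear methods. Examples are given in Section 5.

\section{Preliminaries}

Signals $\mathscr F$ are defined on $\R_+^d$, and errors are measured on $\mathscr I=[1,e]^d$ with the Haar measure $d\mu=\prod dz_i/z_i$. We work throughout with $f(x)=\mathscr F(e^{x_1},\dots,e^{x_d})$. Then $\mathscr I$ becomes $\Omega=[0,1]^d$ and $\mu$ becomes Lebesgue measure. Other boxes reduce to this one by an affine change of $x$. An operator on functions on $\Omega$ is regarded as an operator on functions on $\R^d$ by restricting its input.

We write $\av{f}{Q}$ for the mean of $f$ over $Q$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $d,s,p,q$ unless a subscript shows otherwise. Rates are asserted for all sufficiently large $n$.

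\subsection{Mellin Orlicz and Mellin Besov spaces}

A convex $\varphi$-function is a convex $\eta:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The modular and the Luxemburg norm of $L^\eta=L^\eta_\mu(\mathscr I)$ are
\[I_\eta[f]=\int_\Omega\eta(|f|)\,dx,\qquad \|f\|_\eta=\inf\{\lambda>0: I_\eta[f/\lambda]\le1\}.\]
By Jensen's inequality, every Orlicz norm dominates a multiple of the $L^1(\Omega)$ norm.

Let $s>0$ and $1\le p\le\infty$. Let $f=\sum_{\nu\ge0}f_\nu$ be a fixed smooth Littlewood--Paley decomposition, with $\widehat{f_\nu}$ supported in $|\xi|\le2^{\nu+1}$. Our classes are the unit ball of $B^s_{p,\infty}(\R^d)$ and its $[0,1]$-valued part:
\[\K=\{f:\|f_\nu\|_p\le2^{-\nu s}\text{ for all }\nu\},\qquad \K_0=\{f\in\K:0\le f\le1\}.\]
The dyadic cubes of generation $\nu$ are $Q_{\nu,k}=2^{-\nu}(k+[0,1)^d)$, $k\in\mathbb Z^d$.

\begin{lemma}[see \cite{Tri}]\label{LB}
The following standard inequalities hold.
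\begin{enumerate}
\item[(a)] $\|f_\nu\|_\infty\le C\|f\|_\infty$ and $\|\nabla^2f_\nu\|_q\le C4^\nu\|f_\nu\|_q$. For $q\ge p$, $\|f_\nu\|_q\le C2^{\nu d(1/p-1/q)}\|f_\nu\|_p$.
\item[(b)] For $p<\infty$, $\sum_k\sup_{Q_{\nu,k}}|f_\nu|^p\le C2^{\nu d}\|f_\nu\|_p^p$.
\item[(c)] With $r=\lfloor s\rfloor+1$, $\|u\|_{B^s_{p,1}}\le C\|u\|_p^{1-s/r}\|u\|_{W^{r,p}}^{s/r}$.
\end{enumerate}
\end{lemma}

Our lower bounds for $\K$ and $\K_0$ use only smooth nonnegative functions of bounded $B^s_{p,1}$ norm. The results therefore hold for every space between $B^s_{p,1}$ and $B^s_{p,\infty}$. This includes the Sobolev spaces $W^{s,p}$, the H\"older spaces and, for $s=p=1$, the space $BV$.

Fix $\chi\in C_c^\infty(\R^d)$ with $0\le\chi\le1$ and $\chi=1$ on $\Omega$. Fix also a smooth $b$ with $0\le b\le 1$, supported in $|x|<1/2$ and equal to $1$ on $|x|\le1/4$. For $N=M^d$, divide $\Omega$ into $N$ equal cubes with centres $\xi_i$, and put
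\[R_i=\{x:|x-\xi_i|\le 1/(4M)\},\qquad b_i(x)=b(M(x-\xi_i)).\]
Then $|R_i|=c/N$, $b_i=1$ on $R_i$ and $\sum_ib_i\le\chi$. By Lemma \ref{LB}(c),
\begin{equation}\label{bump}
\Big\|\sum_{i\in A}b_i\Big\|_{B^s_{p,1}}\le CN^{s/d}(|A|/N)^{1/p}.
\end{equation}

\subsection{Monotone networks}

Inputs are ordered pointwise, outputs almost everywhere, and $\R^n$ coordinatewise. Let $\mathscr D$ be a set of functions and $T:\mathscr D\to L^1(\Omega)$.

\begin{definition}
$T$ is a \emph{monotone network of size $n$} if $T=D\circ E$, where the encoder $E:\mathscr D\to\R^n$ and the decoder $D:E(\mathscr D)\to L^1(\Omega)$ preserve order. Neither has to be continuous.
\end{definition}

The operator \eqref{MK} is a monotone network whose size is its number of terms. So are the linear, max-product and max-min operators with nonnegative kernels, in their sampling, Kantorovich and Durrmeyer forms. So is any composition of order-preserving layers in which \emph{one} layer has $n$ units.

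\begin{definition}
For a class $\mathscr D$ and a function space $X$ on $\Omega$, let
\[\Em(\mathscr D,X)=\inf_T\ \sup_{f\in\mathscr D}\|Tf-f\|_X,\]
where $T$ ranges over monotone networks of size $n$. Let $\Ep\ge\Em$ be the same infimum over $Tf=\sum_{k=1}^n\lambda_k(f)\psi_k$, with positive linear functionals $\lambda_k$ and functions $\psi_k\ge0$.
\end{definition}

The Korovkin barrier will also be proved for a second class, in which the hidden layers need not preserve order.

\begin{definition}
Let $L\ge1$. We call $T$ an \emph{$L$-stable monotone operator with $n$ parameters} if it preserves order, satisfies $\|Tf-Tg\|_\infty\le L\sup|f-g|$, and takes its values in the image of a locally Lipschitz map $\R^n\to L^1(\Omega)$.
\end{definition}

Every positive linear operator of rank $n$ on $C(\Omega)$ with $T1\le L$ is of this type.

\begin{lemma}[cf.\ \cite{DM}]\label{LDM}
Let $T$ be a monotone network of size $n$. Let $f_i,g_i\in\mathscr D$ satisfy $f_i\le g_j$ whenever $i\ne j$. Then $Tf_i\le Tg_i$ for all but at most $n$ indices $i$.
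\end{lemma}
\begin{proof}
For each coordinate $k$, at most one index has $E_kf_i>E_kg_i$. Indeed, two such indices would give $E_kf_i>E_kg_i\ge E_kf_j>E_kg_j\ge E_kf_i$. All remaining indices satisfy $Ef_i\le Eg_i$.
\end{proof}

\begin{lemma}\label{Ltr}
A square matrix with nonnegative entries, row sums at most $L$ and rank at most $n$ has trace at most $Ln$.
\end{lemma}
\begin{proof}
It has at most $n$ nonzero eigenvalues, each of modulus at most $L$.
\end{proof}

\subsection{The ramp kernel}

Let $\sigma(t)=0\vee((t+\frac12)\wedge1)$ and $\varphi(t)=\frac12[\sigma(t+1)-\sigma(t-1)]$. Then $\varphi$ is the average of the unit hat functions centred at $\pm\frac12$. Hence it vanishes for $|t|\ge\frac32$, and $\sum_k\varphi(t-k)=1$, $\sum_kk\varphi(t-k)=t$. The linear Kantorovich NN operator is
\[S_\ell f=\sum_k\av{f}{Q_{\ell,k}}\varphi_{\ell,k},\qquad \varphi_{\ell,k}(x)=\prod_{i=1}^d\varphi\big(2^\ell x_i-k_i-\tfrac12\big).\]
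On $\Omega$ only the indices in $\mathscr J_\ell=\{-1,\dots,2^\ell\}^d$ occur. We call $k,l\in\mathscr J_\ell$ neighbours, written $k\sim l$, if $|k-l|_\infty\le2$. If $\varphi_{\ell,k}(x)$ and $\varphi_{\ell,l}(x)$ are both positive, then $k\sim l$.

\begin{lemma}\label{Llin}
If $\varrho>0$ and $\|f_\nu\|_q\le2^{-\nu\varrho}$ for all $\nu$, then $\|S_\ell f-f\|_q\le C_\varrho2^{-\ell\min(\varrho,2)}$. For $\varrho=2$ the bound has an extra factor $\ell+1$.
\end{lemma}
\begin{proof}
The operator $S_\ell$ is local, is a contraction of $L^q$, and reproduces affine functions. So the Bramble--Hilbert lemma gives $\|S_\ell g-g\|_q\le C\min(\|g\|_q,4^{-\ell}\|\nabla^2g\|_q)$. By Lemma \ref{LB}(a), the error for $f$ is at most $C\sum_\nu\min(1,4^{\nu-\ell})2^{-\nu\varrho}$.
\end{proof}

\section{Results for arbitrary monotone neural network operators}

\subsection{The Korovkin barrier}

Let $V=\chi\cdot\operatorname{span}\{1,x_1,\dots,x_d,|x|^2\}$, identified with $\R^{d+2}$ through the coefficients. A nonlinear operator is not determined on $V$ by its values on a basis. We therefore replace Korovkin's ``one of the test functions'' by ``almost every element of $V$''. We call $g$ an interior point of $\mathscr D$ if $g+w\in\mathscr D$ for all continuous $w$ of sufficiently small supremum norm.

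\begin{theorem}\label{T1}
Let $f$ be integrable on $\Omega$, and let $O\subset V$ be open with $f+O\subset\mathscr D$. Suppose that either
\begin{enumerate}
\item[(a)] $T_n$ is a monotone network of size $n$ (in this case put $L=1$), or
\item[(b)] $T_n$ is an $L$-stable monotone operator with $n$ parameters, and $f+O$ consists of interior points of $\mathscr D$.
\end{enumerate}
Then every closed ball $B\subset O$ of radius $r$ contains a measurable set of measure at least $c|B|$ on which
\begin{equation}\label{bar}
\|T_n(f+P)-(f+P)\|_{L^1(\Omega)}\ge c\,r\,(Ln)^{-2/d}.
\end{equation}
Here $c$ depends only on $d$. For any sequence of such operators with a common $L$,
\[\limsup_{n\to\infty}\ n^{2/d}\,\|T_n(f+P)-(f+P)\|_{L^1(\Omega)}>0\qquad\text{for almost every }P\in O.\]
\end{theorem}

\begin{proof}
Write $T=T_n$, and let $N=M^d$ be the least $d$-th power with $N\ge4Ln$. Put
\[P_i=\chi\cdot\Big(|x-\xi_i|^2-\frac1{4M^2}\Big)\in V.\]
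The coefficients of $P_i$ are bounded by $C$. Since $|x-\xi_i|^2+|x-\xi_j|^2\ge\frac12|\xi_i-\xi_j|^2$, we have
\begin{equation}\label{Pi}
P_i+P_j\ge0\quad(i\ne j),\qquad\qquad P_i\le-\frac3{16M^2}\quad\text{on }R_i.
\end{equation}
Let $z_P=f+P$; in case (b) we shall add to $z_P$ a small function independent of $P$. Define
\[\Delta_i(P)=\av{Tz_P-z_P}{R_i},\qquad G(P)=N^{-1}\#\{i:|\Delta_i(P)|>\delta\}.\]
In each case we show that, for some $\delta\asymp r/M^2$,
\begin{equation}\label{G}
\int_BG(P)\,dP\ge c|B|.
\end{equation}

\emph{Case (a).} The function $P\mapsto\av{Tz_P}{R_i}$ is nondecreasing with respect to the cone of nonnegative elements of $V$, and this cone has $\chi$ in its interior. Inside $B$, the boundary of each superlevel set therefore lies in a Lipschitz graph. So $\Delta_i$ is Lebesgue measurable.

Let $B'$ be the concentric ball of radius $r/2$, and choose $\varepsilon=cr$ with $B'\pm\varepsilon P_i\subset B$ for all $i$. For $P\in B'$, \eqref{Pi} allows us to apply Lemma \ref{LDM} to $f_i=z_P-\varepsilon P_i$ and $g_i=z_P+\varepsilon P_i$. Thus at least $N/2$ indices satisfy
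\[\Delta_i(P+\varepsilon P_i)-\Delta_i(P-\varepsilon P_i)\ge-2\varepsilon\av{P_i}{R_i}\ge3\delta,\qquad \delta:=\frac{\varepsilon}{8M^2}.\]
For each of them, one of the two terms on the left exceeds $\delta$ in modulus. Integrating over $B'$ and translating, we get $2N\int_BG\ge\frac N2|B'|$. This is \eqref{G}.

\emph{Case (b).} The functions $w_j=(1-4M^2|x-\xi_j|^2)_+$ satisfy $\sum_jw_j\le1$ and $P_i+w_i/(4M^2)\ge0$. For $P\in B$ and small $\beta\in\R^N$ put
\[F_i(P,\beta)=\Big\langle T\Big(f+P+\sum_j\beta_jw_j\Big)\Big\rangle_{R_i}.\]
The map $F=(F_i)$ is Lipschitz, and its range has $(n+1)$-dimensional Hausdorff measure zero. Its derivative has rank at most $n$ wherever it exists. Otherwise, restricting and projecting would give a continuous map in dimension $n+1$ with an invertible derivative at a point, and its range would contain a ball by Brouwer's theorem.

By the theorems of Rademacher and Fubini, there are arbitrarily small $\beta$ such that $F$ is differentiable at $(P,\beta)$ for almost every $P$. Fix one, and take $z_P=f+P+\sum_j\beta_jw_j$. At these points the matrix $A=(\partial F_i/\partial\beta_j)$ is nonnegative by monotonicity, and its row sums are at most $L$ by stability. Lemma \ref{Ltr} gives $\operatorname{tr}A\le Ln\le N/4$.

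Monotonicity in the direction $P_i+w_i/(4M^2)$ gives $\partial_{P_i}F_i\ge-A_{ii}/(4M^2)$. By \eqref{Pi},
\[\partial_{P_i}\Delta_i\ge\frac{3-4A_{ii}}{16M^2}.\]
Take $\psi\in C^1(\R)$ with $|\psi|\le2\delta$, $0\le\psi'\le1$ and $\psi'=1$ on $[-\delta,\delta]$. Then
\[\sum_i\partial_{P_i}\psi(\Delta_i)\ge\frac{N}{16M^2}\,\big[3(1-G)-1\big].\]
Integrate against a smooth probability density $\omega$, supported inside $B$, with $\omega\le C/|B|$ and $\int|\nabla\omega|\le C/r$. After integration by parts, the left side is at most $C_1N\delta/r$. With $\delta=r/(32C_1M^2)$ we obtain $2-3\int G\omega\le\frac12$. So $\int G\omega\ge\frac12$, which gives \eqref{G}.

\emph{Conclusion.} Since $G\le1$, \eqref{G} implies $G\ge c/2$ on a set of measure at least $c|B|/2$. On this set
\[\|Tz_P-z_P\|_{L^1(\Omega)}\ge\sum_i|R_i||\Delta_i(P)|\ge c'\delta.\]
In case (b), removing the perturbation changes this norm by at most $(L+1)|\beta|_\infty$, which we may take below $c'\delta/2$. This proves \eqref{bar}.

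By Fatou's lemma, each ball $B$ contains a measurable set of measure at least $c|B|$ on which \eqref{bar} holds for infinitely many $n$. Let $Y$ be the union of these sets over balls with rational centre and radius. Then $O\setminus Y$ has no density point, so it is null.
\end{proof}

\subsection{Optimal order of convergence for bounded signals}

Put $\kappa=\min(1,sp/d)$.

\begin{lemma}\label{Lbump}
Let $T$ be a monotone network of size $n$ on $\K_0$, and let $1\le v\le n^\kappa$. Then some $f\in\K_0$ satisfies
\[\big|\{x\in\Omega:|Tf-f|\ge c\,n^{-s/d}v^{1/p}\}\big|\ge c/v.\]
\end{lemma}
\begin{proof}
Let $N$ be the least $d$-th power with $N\ge4n$. Put $k=\lceil n/v\rceil\le n$ and $t=c_0n^{-s/d}v^{1/p}\le c_0$. For $|A|=k$ let
\[f_A=t\sum_{i\in A}b_i,\qquad g_A=t\chi-f_A.\]
By \eqref{bump}, these functions lie in $\K_0$ if $c_0$ is small. Moreover $f_A\le g_{A'}$ when $A\cap A'=\emptyset$. Let $Z(u)=\{x\in\Omega:|Tu-u|\ge t/2\}$, and let $\zeta$ be the largest of the numbers $|Z(f_A)|$ and $|Z(g_A)|$.

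Choose $(A,A',i)$ uniformly among the triples with $|A|=|A'|=k$ and $A\cap A'=\{i\}$. Given $A\setminus\{i\}$ and $A'\setminus\{i\}$, the index $i$ is uniform among at least $2n$ values. The corresponding pairs $(f_A,g_{A'})$ satisfy the hypothesis of Lemma \ref{LDM}. Hence $Tf_A\le Tg_{A'}$ with probability at least $\frac12$. On $R_i$ we have $f_A=t$ and $g_{A'}=0$, so in that event $Z(f_A)\cup Z(g_{A'})$ covers almost all of $R_i$.

On the other hand, $i$ is uniform in $A$ given $A$, and uniform in $A'$ given $A'$. Therefore
\[\tfrac12|R_1|\le\mathbb E|Z(f_A)\cap R_i|+\mathbb E|Z(g_{A'})\cap R_i|\le2\zeta/k.\]
Thus $\zeta\ge ck/N\ge c'/v$.
\end{proof}

\begin{theorem}\label{T2}
\begin{enumerate}
\item[(a)] Let $0<s<2$. For every convex $\varphi$-function $\eta$, with constants independent of $\eta$,
\[\Em(\K_0,L^\eta)\asymp\Ep(\K_0,L^\eta)\asymp n^{-s/d}\sup_{1\le v\le n^\kappa}\frac{v^{1/p}}{\eta^{-1}(v)}.\]
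\item[(b)] Let $s>0$, $1\le q\le\infty$ and $\varrho_0=s-\kappa d\,(1/p-1/q)_+$. Then
\[\Em(\K_0,L^q)\asymp\Ep(\K_0,L^q)\asymp n^{-\min(\varrho_0,2)/d}.\]
For $\varrho_0=2$ we assert this only up to a factor $\log n$ in the upper bound.
\end{enumerate}
\end{theorem}
\begin{proof}
For the upper bounds we use $S_\ell$ with the largest $\ell$ such that $(2^\ell+2)^d\le n$.

(a) The indicator of a set of measure $c/v$ has norm $1/\eta^{-1}(v/c)$. This is at least $c/\eta^{-1}(v)$, because $\eta^{-1}$ is concave. So Lemma \ref{Lbump} gives the lower bound.

For $f\in\K_0$ and a large constant $C$, the function $u=C^{-1}n^{s/d}|S_\ell f-f|$ satisfies $\|u\|_p\le1$ by Lemma \ref{Llin}. It also satisfies $\|u\|_\infty\le n^{\kappa/p}$. For $sp\le d$ this follows from $|S_\ell f-f|\le1$, and for $sp>d$ from Lemma \ref{Llin} with $\varrho=s-d/p$.

Let $W$ be the supremum in the statement. Where $u\le1$, the choice $v=1$ gives $\eta(u/W)\le1$. Where $u>1$, the choice $v=u^p$ gives $\eta(u/W)\le u^p$. Hence $I_\eta[u/W]\le2$, and $\|u\|_\eta\le2W$.

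(b) Lemma \ref{Lbump}, with $v=1$ or $v=n^\kappa$, gives the lower bound $cn^{-\varrho_0/d}$. For small $c>0$, a small ball of $V$ around $c\chi$ lies in $\K_0$. So Theorem \ref{T1} gives the lower bound $cn^{-2/d}$.

For $f\in\K_0$, Lemma \ref{LB}(a) gives $\|f_\nu\|_\infty\le C2^{-\nu(s-\kappa d/p)}$. By H\"older's inequality, $\|f_\nu\|_q\le C2^{-\nu\varrho_0}$ for $q\ge p$, and Lemma \ref{Llin} applies. The case $q<p$ follows from the case $q=p$, and the case $\varrho_0=0$ is trivial.
\end{proof}

\section{Results for the pooled Kantorovich-type max-min operator}

In Sections 4.1 and 4.2 we assume $0<s<2$ and $sp<d$, so that $\K$ contains unbounded functions. Whenever $sp<d$ we write
\[\theta=\frac{sp}d,\qquad p^*=\frac p{1-\theta},\qquad \Theta(t)=\frac{t^p(1+t)^{p^*-p}}{\log^4(2+t)}.\]
The operator treats the heights near $2^j$ on a grid that becomes finer as $j$ grows. Few cells of that grid reach such a height, but their positions depend on $f$. We record them through maxima over fixed pools of cells and recover them through minima.

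\subsection{Definition}

The first lemma shows that the high cells, of which there may be about $m$, can be located by naming only $O(m^{1-\theta})$ cubes.

\begin{lemma}\label{Lcov}
Let $f\in\K$, $H>0$, $\ell\ge0$, and suppose that $m:=H^{-p^*}2^{\ell d}\ge1$. The cubes $Q_{\ell,k}$ with $|\av{f}{Q_{\ell,k}}|>H$ are covered by at most $C_0m^{1-\theta}$ dyadic cubes of generations $0,\dots,\ell$, with total volume at most $C_0H^{-p^*}$. In particular,
\begin{equation}\label{weak}
|\{|f|>H\}|\le C_0H^{-p^*}.
\end{equation}
\end{lemma}
\begin{proof}
Define the real number $\nu_0\le\ell$ by $2^{\nu_0d}=H^{p^*}$, so that $H^p=2^{\nu_0(d-sp)}$. Put $\alpha=\frac12\min(s,d/p-s)$ and
\[\varepsilon_\nu=c\big(2^{-\alpha|\nu-\nu_0|}+2^{-\alpha(\ell-\nu)}\big),\qquad0\le\nu\le\ell,\]
with $c$ so small that $\sum\varepsilon_\nu\le\frac12$. Select the cubes of generation $\nu$ on which $\sup|f_\nu|>\varepsilon_\nu H$. By Lemma \ref{LB}(b), their number satisfies
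\[n_\nu\le C\varepsilon_\nu^{-p}\,2^{(\nu-\nu_0)(d-sp)}.\]
The second term of $\varepsilon_\nu$, with $\alpha p<d-sp$, gives $\sum n_\nu\le C2^{(\ell-\nu_0)(d-sp)}=Cm^{1-\theta}$. The first term shows that $n_\nu<1$, and hence $n_\nu=0$, for $\nu<\nu_0-C$. Since $\alpha<s$, it also gives
\[\sum_\nu n_\nu2^{-\nu d}\le C2^{-\nu_0d}\sum_{\nu\ge\nu_0-C}2^{\alpha p|\nu-\nu_0|-sp(\nu-\nu_0)}\le C'H^{-p^*}.\]

The tail $g=\sum_{\nu>\ell}f_\nu$ has $\|g\|_p\le C2^{-\ell s}$. Select also the cubes $Q$ of generation $\ell$ with $|\av{g}{Q}|>H/2$. There are at most $CH^{-p}2^{\ell(d-sp)}=Cm^{1-\theta}$ of them, with total volume at most $Cm^{-\theta}H^{-p^*}$.

A cube $Q$ of generation $\ell$ that lies in no selected cube has $|\av{f}{Q}|\le\sum\varepsilon_\nu H+H/2\le H$. Finally, \eqref{weak} follows from the Lebesgue differentiation theorem and Fatou's lemma as $\ell\to\infty$.
\end{proof}

The second lemma is a variant of the random construction of list-disjunct designs \cite{INR}.

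\begin{lemma}\label{Lpool}
Let $1\le r\le K$ and $N\ge2$ be integers, and let $|\mathscr J|\le N$. Let $\mathscr A$ be a family of at most $N^r$ subsets of $\mathscr J$, each with at most $K$ elements. Then $\mathscr J$ can be covered by at most $CK\log N$ nonempty pools $\Pi_i$ with the following property. For every $F\in\mathscr A$, all but fewer than $2r$ elements $k\in\mathscr J$ lie in a pool with $\Pi_i\cap F\subset\{k\}$.
\end{lemma}
\begin{proof}
In each of $R=\lfloor3\log_2N\rfloor+1$ independent rounds, throw the elements of $\mathscr J$ independently and uniformly into $24K$ bins. The pools are the nonempty bins of all rounds.

Fix $F\in\mathscr A$ and $X\subset\mathscr J$ with $|X|=2r$. In a given round, throw $F\setminus X$ first and then the elements of $X$ in turn. Suppose that every element of $X$ shares its bin with another element of $F\cup X$. Then at least $r$ elements of $X$ have landed in an already occupied bin. This has probability at most $4^r(3K/24K)^r=2^{-r}$.

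The probability that this happens in every round for some pair $(F,X)$ is at most $N^{3r}2^{-rR}<1$. Any other outcome has the required property.
\end{proof}

We now define the operator. The truncations
\[\gamma_0(t)=(t\wedge1)\vee(-1),\qquad \gamma_j(t)=\big((t\wedge2^j)\vee2^{j-1}\big)-2^{j-1}\quad(j\ge1)\]
are nondecreasing and $1$-Lipschitz, and $t=\gamma_0(t)+\sum_{j\ge1}(\gamma_j(t)-\gamma_j(-t))$.

Fix an integer $m\ge2$. Put $J=\lfloor m^{1/3}\rfloor$ and $H_j=2^{j-2}$. Let $\ell_0$ be least with $2^{\ell_0d}\ge m$. For $1\le j\le J$, let $\ell_j\ge0$ be least such that $m_j:=H_j^{-p^*}2^{\ell_jd}\ge m/j^3$. Then
\begin{equation}\label{par}
1\le m/j^3\le m_j\le Cm/j^3,\qquad \ell_j\le C(j+\log m).
\end{equation}

\emph{The pools.} Fix $1\le j\le J$ and write $H=H_j$, $\ell=\ell_j$. Take the constant $C_0\ge1$ of Lemma \ref{Lcov}. Consider any collection of at most $r=\lfloor C_0m_j^{1-\theta}\rfloor$ dyadic cubes in $[-1,2)^d$, of generations $0,\dots,\ell$ and with total volume at most $C_0H^{-p^*}$. Associate with it the set $F$ of those $k\in\mathscr J_\ell$ having a neighbour $l$ whose cube $Q_{\ell,l}$ is covered by the collection. Let $\mathscr A$ be the family of all these sets.

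Each $F$ has at most $K=\lfloor5^dC_0m_j\rfloor$ elements, and $|\mathscr A|\le N^r$ with $N=4\cdot3^d2^{\ell d}$. Lemma \ref{Lpool} supplies at most $Cm_j(\ell_j+1)$ pools $\Pi_i\subset\mathscr J_\ell$. They do not depend on $f$.

\emph{One layer.} Let $a_k=\av{f}{Q_{\ell,k}}$. Choose $\Lambda>0$ such that $|a_k|\le\Lambda$ for all $k$ and all $f\in\K$. Let $\Gamma$ be the increasing affine function with $\Gamma(H)=-\Lambda$ and $\Gamma(2H)=\Lambda$. Define
\begin{gather*}
u_k=(-\Lambda)\vee\Big(a_k\wedge\Gamma\Big(\bigvee_{l\sim k}a_l\Big)\Big),\qquad y_{j,i}(f)=\bigvee_{k\in\Pi_i}u_k,\\
U_jf=\gamma_j\Big(\sum_{k\in\mathscr J_\ell}\Big[\bigwedge_{i:\,k\in\Pi_i}y_{j,i}(f)\Big]\varphi_{\ell,k}\Big).
\end{gather*}

\begin{definition}
The \emph{pooled Kantorovich-type max-min exponential NN operator} is
\[\PK_mf=\gamma_0(S_{\ell_0}f)+\sum_{j=1}^J\big(U_jf-U_j(-f)\big).\]
\end{definition}

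Its encoder consists of the means $\av{f}{Q_{\ell_0,k}}$ and the numbers $y_{j,i}(f)$ and $-y_{j,i}(-f)$. All of them are nondecreasing in $f$, and the output is nondecreasing in each of them. By \eqref{par}, $\PK_m$ is a monotone network of size at most
\begin{equation}\label{size}
Cm+C\sum_{j\ge1}mj^{-3}(j+\log m)\le C'm\log m.
\end{equation}

\begin{remark}
As usual for widths, the size counts the stored coefficients. The operator reads many more Kantorovich means than it stores. The competing linear operators are likewise allowed arbitrary positive functionals.
\end{remark}

\subsection{Order of convergence in Mellin Orlicz space}

\begin{theorem}\label{T3}
Let $0<s<2$ and $sp<d$. For $m=\lfloor cn/\log n\rfloor$, the operator $\PK_m$ has size at most $n$. If $\eta$ is a convex $\varphi$-function with $\eta\le A\Theta$, then for every $\lambda>0$,
\[\sup_{f\in\K}I_\eta[\lambda(\PK_mf-f)]\le C_\lambda A\Big(\frac{\log n}n\Big)^{sp/d}.\]
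Conversely, for every monotone network $T$ of size $n$, every convex $\varphi$-function $\eta$ and every $\lambda>0$,
\[\sup_{f\in\K}I_\eta[\lambda(Tf-f)]\ge c\,\eta(c\lambda)\,n^{-sp/d}.\]
\end{theorem}

\begin{proof}
The lower bound is Lemma \ref{Lbump} with $v=n^\theta$, and the size is given by \eqref{size}. Since $\Theta(\lambda t)\le C_\lambda\Theta(t)$, it remains to prove that $\int_\Omega\Theta(|\PK_mf-f|)\le Cm^{-\theta}$ for $f\in\K$.

\emph{Step 1: replacing $a_k$ by $u_k$ changes nothing.} Fix $1\le j\le J$. We always have $-\Lambda\le u_k\le a_k$. Moreover $u_k=a_k$ if some neighbour of $k$ has $a_l\ge2H$, and $u_k=-\Lambda$ if all neighbours have $a_l\le H$. We claim that
\begin{equation}\label{gate}
\gamma_j\Big(\sum_ku_k\varphi_{\ell,k}\Big)=\gamma_j(S_\ell f)\quad\text{on }\Omega.
\end{equation}
If $S_\ell f(x)\le2H=2^{j-1}$, both sides vanish at $x$. Otherwise some $l$ with $\varphi_{\ell,l}(x)>0$ has $a_l>2H$. Every $k$ with $\varphi_{\ell,k}(x)>0$ is a neighbour of $l$, so $u_k=a_k$ for all these $k$.

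\emph{Step 2: the error of one layer.} By Lemma \ref{Lcov}, there is $F\in\mathscr A$ such that $u_k=-\Lambda$ outside $F$. Every pool containing $k$ has $y_{j,i}(f)\ge u_k$, with equality if $\Pi_i\cap F\subset\{k\}$. By Lemma \ref{Lpool}, the minimum in the definition of $U_j$ equals $u_k$ for all but fewer than $2r$ indices. With \eqref{gate}, this gives $U_jf=\gamma_j(S_\ell f)$ outside a set of measure at most
\[2r\cdot3^d2^{-\ell d}\le Cm_j^{-\theta}H^{-p^*}.\]
Both $U_jf$ and $\gamma_j(f)$ take values in $[0,2H]$. Also $2^{-\ell sp}=(H^{-p^*}/m_j)^\theta=H^{p-p^*}m_j^{-\theta}$. So Lemma \ref{Llin} and \eqref{par} yield
\begin{equation}\label{layer}
\int_\Omega|U_jf-\gamma_j(f)|^p\le\|S_\ell f-f\|_p^p+CH^{p-p^*}m_j^{-\theta}\le C'\,2^{-j(p^*-p)}\Big(\frac{j^3}m\Big)^\theta.
\end{equation}
For $j>J$ put $U_j=0$. Then $j^3>m$, and the final bound in \eqref{layer} follows from \eqref{weak}. The same estimates hold for $-f$.

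\emph{Step 3: summation of the layers.} Put $\Delta_0=|\gamma_0(S_{\ell_0}f)-\gamma_0(f)|$ and, for $j\ge1$,
\[\Delta_j=|U_jf-\gamma_j(f)|+|U_j(-f)-\gamma_j(-f)|.\]
Then $\Delta_j\le2^{j+1}$ for all $j\ge0$, and $\int_\Omega\Delta_0^p\le Cm^{-\theta}$ by Lemma \ref{Llin}. Let $w_j=2^{j(p^*-p)}(1+j)^{-4}$ and $Z=\sum_jw_j\Delta_j^p$. Since $\theta<1$, \eqref{layer} gives
\[\int_\Omega Z\le Cm^{-\theta}\sum_{j\ge0}(1+j)^{3\theta-4}\le C'm^{-\theta}.\]

Fix $x\in\Omega$ and put $t=|\PK_mf(x)-f(x)|\le\sum_j\Delta_j(x)$. Let $i\ge0$ be least with $t<2^{i+3}$. Then $1+t\asymp2^i$ and $\sum_{j<i}\Delta_j(x)\le t/2$. Hence
\[\frac t2\le\sum_{j\ge i}\Delta_j(x)\le Z(x)^{1/p}\sum_{j\ge i}w_j^{-1/p}\le C\big(Z(x)/w_i\big)^{1/p}.\]
Thus $\Theta(t)\le Ct^pw_i\le C'Z(x)$, and integration completes the proof.
\end{proof}

\subsection{Comparison with linear operators}

From now on $s>0$ is arbitrary unless stated otherwise.

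\begin{lemma}\label{Llow}
Let $sp<d$, and let $\eta$ be a convex $\varphi$-function.
\begin{enumerate}
\item[(a)] If $T$ is a positive linear operator of rank at most $n$, then
\[\sup_{f\in\K}I_\eta[Tf-f]\ge c\min\{\eta(c),\ \eta(cn^{1/p^*})/n\}.\]
\item[(b)] If $T$ is a monotone network of size $n$ whose encoder consists of positive linear functionals, then for some $N\asymp n^{p^*/(p^*-1)}$,
\[\sup_{f\in\K}I_\eta[Tf-f]\ge c\,\eta(cN^{1/p^*})/N.\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $N=M^d$ put $H=N^{1/p^*}$. By \eqref{bump}, the functions $c_0\chi$ and $c_0Hb_i$ lie in $\K$ for a small constant $c_0$.

(a) Take the least $N\ge8n$. If $\av{T\chi}{R_i}>2$ for at least half of the indices, Jensen's inequality gives $I_\eta[c_0(T\chi-\chi)]\ge c\eta(c_0)$. Otherwise, restrict the nonnegative matrix $(\av{Tb_j}{R_i})$ to the indices with $\av{T\chi}{R_i}\le2$, of which there are at least $4n$. Its row sums are at most $2$, so its trace is at most $2n$ by Lemma \ref{Ltr}. Hence $\av{Tb_i}{R_i}\le\frac12$ for some $i$. For $f=c_0Hb_i$, Jensen's inequality gives $I_\eta[Tf-f]\ge|R_i|\,\eta(c_0H/2)$.

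(b) Take the least $N$ with $N>nH$ and $H\ge2$. Since $\sum_iE_kb_i\le E_k\chi$, for each $k$ at most $H$ indices satisfy $HE_kb_i>E_k\chi$. So for some $i$, the functions $f=c_0Hb_i$ and $g=c_0\chi$ satisfy $Ef\le Eg$, and hence $Tf\le Tg$. But $f-g\ge c_0H/2$ on $R_i$. Therefore $I_\eta[Tf-f]+I_\eta[Tg-g]\ge|R_i|\,\eta(c_0H/4)$.
\end{proof}

\begin{theorem}\label{T4}
Let $1\le p,q\le\infty$ and $\varrho=s-d(1/p-1/q)_+>0$.
\begin{enumerate}
\item[(a)] $\Ep(\K,L^q)\asymp n^{-\min(\varrho,2)/d}$, up to a factor $\log n$ in the upper bound when $\varrho=2$.
\item[(b)] If $sp\ge d$, or $q\le p$, or $\varrho\ge2$, then $\Em(\K,L^q)$ satisfies the same bounds.
\item[(c)] In every other case, $\Em(\K,L^q)\le Cn^{-\varepsilon}\,\Ep(\K,L^q)$ for some $\varepsilon>0$. If moreover $s<2$, then
\[c\,n^{-sp/(dq)}\le\Em(\K,L^q)\le C\Big(\frac{\log n}n\Big)^{sp/(dq)}.\]
\end{enumerate}
\end{theorem}
\begin{proof}
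Lemmas \ref{LB}(a) and \ref{Llin} give the upper bound in (a). In the cases listed in (b) we have $\min(\varrho,2)=\min(\varrho_0,2)$, so Theorem \ref{T2}(b) gives the lower bound for both quantities.

In the remaining case $sp<d$, $p<q<p^*$ and $\varrho/d=1/q-1/p^*$. Lemma \ref{Llow}(a) with $\eta(t)=t^q$ completes the proof of (a). If $s<2$, Theorem \ref{T3} applies, because $t^q\le C\Theta(t)$. It gives the two-sided estimate in (c). The gain is a power of $n$, since
\[\frac{sp}q-\varrho=\Big(\frac dp-s\Big)\Big(1-\frac pq\Big)>0.\]
If $s\ge2$, choose $s'\in(\varrho,2)$ and define $p'$ by $s'-d/p'=s-d/p$. Then $p<p'<q$ and $s'p'<d$, and $\varrho$ is unchanged. By Lemma \ref{LB}(a), $\K$ lies in a multiple of the class with parameters $(s',p')$. So the previous case applies.
\end{proof}

The gain is largest in Orlicz spaces just below the Sobolev exponent. Fix $a\ge2$ with $\log a\ge8/(p^*-1)$. Differentiating twice shows that
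\[\eta_*(t)=t^{p^*}/\log^4(a+t)\]
is a convex $\varphi$-function.

\begin{theorem}\label{T5}
Let $0<s<2$, $sp<d$ and $\lambda>0$. The pooled operator of size at most $n$ from Theorem \ref{T3} satisfies
\[\sup_{f\in\K}I_{\eta_*}[\lambda(\PK_mf-f)]\le C_\lambda\Big(\frac{\log n}n\Big)^{sp/d}.\]
If $T$ is a positive linear operator of rank $n$, or a monotone network of size $n$ with a positive linear encoder, then
\[\sup_{f\in\K}I_{\eta_*}[\lambda(Tf-f)]\ge\frac{c_\lambda}{\log^4n}.\]
The logarithm in $\eta_*$ cannot be omitted: $\Em(\K,L^{p^*})\ge c$ for all $n$.
\end{theorem}
\begin{proof}
The first estimate is Theorem \ref{T3}, since $\eta_*\le\Theta$. The second is Lemma \ref{Llow} applied to $\eta_*(\lambda\,\cdot)$.

For the last claim we use a Ramsey argument familiar from order dimension (cf.\ \cite{Spe}). Let $T=D\circ E$ have size $n$, and put $h_i=c_0N^{1/p^*}b_i$. For small $c_0$, all $h_i$ and $h_i+h_l$ lie in $\K$. Colour each pair $i<j$ by the set $\{k:E_kh_i\le E_kh_j\}$. For large $N$ there is a monochromatic triple $i<j<l$. Each coordinate of $E$ is monotone along this triple, so
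\[Eh_j\le Eh_i\vee Eh_l\le E(h_i+h_l).\]
Thus $Th_j\le T(h_i+h_l)$, although $h_j-(h_i+h_l)=c_0N^{1/p^*}$ on $R_j$. The two errors in $L^{p^*}$ therefore add up to at least $c_0(N|R_j|)^{1/p^*}\ge c$.
\end{proof}

The logarithmic lower bound covers all Kantorovich and Durrmeyer operators of max-min or max-product type with nonnegative kernels, because their coefficients are linear in $f$. To reach a polynomial rate here, the nonlinear operations must also enter the computation of the coefficients.

\section{Examples}

\subsubsection*{Example 1: log-H\"older signals}
Take $d=1$, $p=\infty$ and $s=\tau\le1$, which is the class considered in \cite{PS}. By Theorem \ref{T2}, the optimal order is $n^{-\tau}$ in the uniform norm and in every Mellin Orlicz norm. The linear ramp operator attains it, and no choice of kernel or depth lets a max-min network improve on it.

\subsubsection*{Example 2: exponential Orlicz spaces}
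Let $\eta(t)=\exp(t^\alpha)-1$ with $\alpha\ge1$, which fails the $\Delta_2$-condition. For $s<2$ and $p<\infty$, Theorem \ref{T2}(a) gives
\[\Em(\K_0,L^\eta)\asymp_\alpha n^{-(s/d-1/p)_+}(\log n)^{-1/\alpha}.\]

\subsubsection*{Example 3: images of bounded variation}
Take $d=2$ and $s=p=1$, so that $\theta=\frac12$ and $p^*=2$. For $1<q<2$, the best positive linear order in $L^q$ is $n^{-(1/q-1/2)}$. The best monotone order is $n^{-1/(2q)}$, up to a logarithm. For $q=\frac32$ these orders are $n^{-1/6}$ and $n^{-1/3}$.

For $\eta_*(t)=t^2/\log^4(a+t)$, the pooled operator reaches modular error $\varepsilon$ with $O(\varepsilon^{-2}\log(1/\varepsilon))$ coefficients. A positive linear operator needs rank at least $\exp(c\,\varepsilon^{-1/4})$.

\section{Conclusions}

Korovkin's barrier comes from the preservation of order, and replacing sums and products by maxima and minima does not remove it. On $[0,1]$-valued Besov classes, positive linear operators already have the optimal exponent. On classes with unbounded members, max-min networks can do better, and Theorem \ref{T4} identifies exactly the parameters for which they gain a power of $n$.

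We have not decided whether the logarithmic factors in the upper bounds are necessary. In case (c) of Theorem \ref{T4} with $s\ge2$, which requires $d\ge3$, we have proved a polynomial gain but have not determined its exact exponent.

\begin{thebibliography}{99}
\bibitem{ADE} \.I. Aslan, S. De Marchi, W. Erb, $L^p$-convergence of Kantorovich-type max-min neural network operators, arXiv:2407.03329.
\bibitem{BK} S. Bajpeyi, A. S. Kumar, Approximation by exponential sampling type neural network operators, Anal. Math. Phys. 11 (2021).
\bibitem{BCG} B. Bede, L. Coroianu, S. G. Gal, \emph{Approximation by Max-Product Type Operators}, Springer, 2016.
\bibitem{BNDD} B. Bede, H. Nobuhara, M. Da\v nkov\'a, A. Di Nola, Approximation by pseudo-linear operators, Fuzzy Sets Syst. 159 (2008).
\bibitem{BV} L. Boccali, G. Vinti, Saturation and localization results for max-product generalized sampling operators based on centered bell-shaped kernels, arXiv:2609.11157.
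\bibitem{BJ} P. L. Butzer, S. Jansche, The exponential sampling theorem of signal analysis, Atti Sem. Mat. Fis. Univ. Modena 46, Suppl. (1998).
\bibitem{CM} G. Cormode, S. Muthukrishnan, An improved data stream summary: the count-min sketch and its applications, J. Algorithms 55 (2005).
\bibitem{CV} D. Costarelli, G. Vinti, Saturation classes for max-product neural network operators activated by sigmoidal functions, Results Math. 72 (2017).
\bibitem{DHM} R. DeVore, R. Howard, C. Micchelli, Optimal nonlinear approximation, Manuscripta Math. 63 (1989).
\bibitem{DM} B. Dushnik, E. W. Miller, Partially ordered sets, Amer. J. Math. 63 (1941).
\bibitem{GN} S. G. Gal, C. P. Niculescu, A nonlinear extension of Korovkin's theorem, Mediterr. J. Math. 17 (2020).
\bibitem{INR} P. Indyk, H. Q. Ngo, A. Rudra, Efficiently decodable non-adaptive group testing, Proc. SODA 2010.
\bibitem{KS} W. H. Kautz, R. C. Singleton, Nonrandom binary superimposed codes, IEEE Trans. Inform. Theory 10 (1964).
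\bibitem{Kor} P. P. Korovkin, On the order of approximation of functions by linear positive operators, Dokl. Akad. Nauk SSSR 114 (1957).
\bibitem{Maz} V. Maz'ya, \emph{Sobolev Spaces}, 2nd ed., Springer, 2011.
\bibitem{PS} S. Pradhan, M. M. Soren, Convergence analysis of max-min exponential neural network operators in Orlicz space, arXiv:2508.10248.
\bibitem{Raz} A. A. Razborov, On the distributional complexity of disjointness, Theoret. Comput. Sci. 106 (1992).
\bibitem{Sid} S. P. Sidorov, Estimates of linear relative $n$-widths in $L^p[0,1]$, Anal. Theory Appl. 28 (2012), 38--48.
\bibitem{Spe} J. Spencer, Minimal scrambling sets of simple orders, Acta Math. Acad. Sci. Hungar. 22 (1971).
\bibitem{Tri} H. Triebel, \emph{Theory of Function Spaces}, Birkh\"auser, 1983.
\bibitem{VG} R. K. Vasiliev, F. Guendouz, On the order of approximation of continuous functions by positive linear operators of finite rank, J. Approx. Theory 69 (1992).
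\bibitem{Vid} V. S. Videnskii, On an exact inequality for linear positive operators of finite rank, Dokl. Akad. Nauk Tadzhik. SSR 24 (1981).
\bibitem{YSD} A. Yadav, U. Singh, F. Dai, Max-min neural network operators for approximation of multivariate functions, arXiv:2601.07886.
\end{thebibliography}

\end{document}
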